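# Tight Bounds for Updatable Learned Indexes with Uniformly Random Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Croquevielle, Yang, Liang, Hadian and Heinis showed that a static learned index of linear size answers queries in $O(1)$ expected time. They require that the keys and an independent query share a square-integrable density of bounded support, and they allow any dependence among the keys. They left open lower bounds, and the case of updates and drift.

We address both questions for predecessor queries, with lower bounds in the cell-probe model with $w$-bit words. If each insertion takes expected time at most $u$, then there are $n$ dependent keys, each exactly uniform, on which an independent uniform query needs $\frac12\log\log_{uw}n-O(1)$ expected probes. This is tight up to a constant factor for $u\ge\log n$, and it extends to amortized time when deletions are allowed. We then consider insertions of independent keys whose densities drift, may vanish, and have modulus of continuity $L\omega$ for a constant $L\ge16$. For polylogarithmic word size and time per insertion, the optimal expected time of a uniform query is
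$$\Theta\Big(\log\sum_{0\le e<\log n}\frac1{\log(2/\omega(2^{-e}))}\Big).$$
For Lipschitz densities this is $\Theta(\log\log\log n)$, and no fixed number of bounded derivatives improves it.

## 1 Introduction

A learned index predicts where a query belongs among the stored keys and then corrects the prediction by a local search [11]. Croquevielle et al. [6] proved that a very simple design, the ESPC index, achieves constant expected query time in linear space. It cuts the key range into $n$ equal intervals and stores one predicted position for each. Their analysis allows the keys to be arbitrarily dependent. What it uses is that the *query* is random and independent of them.

This result avoids the classical lower bounds for predecessor search [2, 14, 15], whose hard queries are correlated with the keys. It is natural to hope that it also holds for a changing dataset. To our knowledge, all cell-probe lower bounds for dynamic predecessor search come from hard instances of the static problem [2, 12, 16]. With independent uniform queries the static problem has no hard instances, so those arguments give nothing.

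In this work, we show that random queries become hard once updates must be fast. For polylogarithmic word size and time per insertion, a uniform query needs $\Omega(\log\log n)$ expected time, even if every key is marginally uniform. Up to a constant factor, this is what a van Emde Boas tree pays for the *worst* query in a universe of size $n$. The bound applies to every data structure, with any amount of space. It implies that constant expected query time requires individual insertions of cost $n^{\Omega(1)}$. If deletions are allowed, amortization does not help either.

We also determine the cost of drift when keys are independent and are only inserted. Here the answer depends on the regularity of the densities, and we find its order for every modulus of continuity. Smoothness gives an exponential improvement, from $\log\log n$ to $\log\log\log n$. The index that achieves this predicts the *scale* of the gap around the query and then corrects that prediction.

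All our lower bounds come from one construction, in which the size of the gap around the query is hidden among many scales. A memory cell read by many queries can be kept current, but it says little about any one of them. A cell read by few queries can be informative, but it is usually out of date. We show that each probe has to commit to one of these two options, and that this forces a binary search over the scales.

## 2 Preliminaries

### 2.1 Data

Keys $X_1,X_2,\ldots$ are random variables in $[0,1)$ that arrive one at a time. At most $n\ge2$ keys are stored at once, the index knows $n$, and duplicates are allowed. A query $q\in[0,1)$ is independent of the keys, and it is uniform unless we say otherwise. Following [6], we write $\rho_g=\int g^2$ for a density $g$. Logarithms are in base 2, and $H=\lfloor\log n\rfloor$.

### 2.2 Search Problem

Words have $w\ge2\log n$ bits, and a number $x$ is given to the index as $\bar x=2^{-w}\lfloor2^wx\rfloor$. A query must return
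$$\mathbf{pred}(q)=\max\{\bar X: X\text{ is stored and }\bar X\le\bar q\},$$
or report that there is no such key.

In a sorted array, the rank computed in [6] gives the predecessor after one more memory access. Under updates, exact ranks carry the separate cost of prefix counting [9], which point and range queries do not need. We therefore study $\mathbf{pred}$. Our lower bounds also apply to an index that returns the location of the predecessor.

### 2.3 Model of Computation

Lower bounds are in the cell-probe model. The state of the index is an unlimited array of $w$-bit cells, with arbitrary initial contents independent of the input. The cost of an operation is the number of cells it reads or writes. Computation is free, all operations share a free random string, and queries may write to memory.

A bound on the word size is necessary, since one register holding an arbitrary integer, as formally allowed in [6], could store the whole dataset. The ESPC index needs only ordinary words.

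An index has *insertion time $u$* if, on every input sequence, each insertion has expected cost at most $u$. We write $\overline T_n$ for the expected cost of a query after $n$ insertions. The expectation is over the keys, the query and the random string.

Our upper bounds are deterministic and hold on the word RAM. They use $O(n)$ words, initialized in $O(n)$ time before the first key arrives.

## 3 Main Results and Constructions

### 3.1 Complexity Bounds

For $u\ge1$ define
$$\Lambda=\log\Big(2+\frac{\log n}{\log(uw)}\Big).$$

**Theorem 1.** *For all $n,u,w$ there is a random sequence $X_1,\ldots,X_n$ of possibly dependent keys, each uniform on $[0,1)$, on which every index with insertion time $u$ has*
$$\overline T_n\ge\tfrac12\Lambda-O(1).$$
*Conversely, for $u\ge\log n$ there is an index with $O(u)$ worst-case time per insertion and deletion whose expected query time is $O(\Lambda+\log\rho_g)$, for arbitrary keys and an independent query of density $g$.*

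The hard sequence satisfies the hypotheses of [6, Theorem 1] with $\rho_f=1$, the most favorable value. Even so, expected query time $t$ requires $uw\ge n^{\Omega(4^{-t})}$. The upper bound is a routine combination of known structures and is proved in Appendix A.

**Theorem 2.** *For all $n,u,w$ there is a random sequence with equally many insertions, deletions and queries that has the following properties. Every inserted key is uniform, and the queries are uniform and independent of each other and of the updates. Any index whose expected total number of writes is at most $u$ times the length of the sequence spends at least $\frac12\Lambda-O(1)$ expected probes per query on average.*

Taking $u=w=\log^{O(1)}n$ gives an amortized lower bound of $\Omega(\log\log n)$ per operation.

To describe drift, call $\omega:(0,1]\to(0,1]$ a *modulus* if $\omega(1)=1$, $\omega(r)$ is nondecreasing, and $\omega(r)/r$ is nonincreasing. Let $\mathcal F_{\omega,L}$ be the set of densities on $[0,1)$ with $|f(x)-f(y)|\le L\,\omega(|x-y|)$ for all $x\ne y$. These densities are at most $1+L$, and they may vanish. Define
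$$\varphi(e)=\log\frac2{\omega(2^{-e})},\qquad \kappa_\omega(n)=\sum_{e=0}^{H-1}\frac1{\varphi(e)}.$$
We have $\varphi(0)=1$ and $\varphi(e)\le\varphi(e+1)\le\varphi(e)+1$, so $\ln H\le\kappa_\omega(n)\le H$.

**Theorem 3.** *Fix $L\ge16$ and $c\ge2$, let $\omega$ be a modulus, and let $n$ be sufficiently large. Consider insertions of independent keys with densities $f_1,\ldots,f_n\in\mathcal F_{\omega,L}$ that are unknown to the index.*

*(a) There is an index, depending on $\omega$, with $O(\log n)$ worst-case time per insertion that answers every fixed query in expected time $O(\log\kappa_\omega(n))$.*

*(b) Suppose $w\le\log^cn$. For every index with insertion time $\log^cn$, there are densities $f_1,\ldots,f_n\in\mathcal F_{\omega,L}$ for which a uniform query has $\overline T_n=\Omega(\log\kappa_\omega(n))$.*

*The implied constants depend only on $L$ and $c$.*

The modulus $\omega\equiv1$ gives $\Theta(\log\log n)$. At the other end of the range we obtain the following.

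**Corollary 4.** *In the setting of Theorem 3, the optimal expected query time is $\Theta(\log\log\log n)$ for $\omega(r)=r^\alpha$ with any fixed $0<\alpha\le1$. For each fixed $\nu\ge1$, the same holds for the class of densities whose first $\nu$ derivatives are bounded by a sufficiently large constant $L_\nu$.*

### 3.2 Hidden-Scale Process

We now define the input used in all the lower bounds.

**Scales.** Let $U=3uw$, and let $B$ be the smallest power of two with $B\ge(Uw)^6$. The construction uses heights $\eta_j\in\{1,\frac12,\frac14,\ldots\}$, chosen later. Set
$$K_0=B,\qquad N_j=BK_j/\eta_j,\qquad K_{j+1}=B^2N_j.\tag{1}$$
Let $m=2^h$ be the largest power of two with $K_m\le n$, and assume $h\ge1$. Then $h\le m\le w$ and $\sum_{j<m}N_j\le n$. Let $\mathcal P_j$ be the partition of $[0,1)$ into $K_j$ equal half-open intervals.

**Labels.** Halve the set $\{0,\ldots,m-1\}$ repeatedly to form a complete binary tree, and call its nodes *blocks*. A block $s$ with $|s|\ge2$ has a lower half $s^-$ and an upper half $s^+$. Write $K(s)=K_{\min s}$.

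For each block with $|s|\ge2$, draw a function $\xi_s:[0,1)\to\{-,+\}$ by giving an independent fair sign to each interval of $\mathcal P_{\min s}$. A point $x$ defines a path from the root, which moves from $s$ to $s^{\xi_s(x)}$. The path ends at a singleton $\{\sigma(x)\}$, and $\sigma(x)$ is the *label* of $x$.

For fixed $x$ the label is uniform. The set $\{\sigma=j\}$ depends only on the functions $\xi_s$ with $j\in s$. Since $\min s\le j$ for these blocks, this set is a union of intervals of $\mathcal P_j$.

**Keys.** Fix a shape $\psi:[0,1]\to[0,1]$ that is continuous, and positive on $(0,1)$. Fix also a *spare interval* $D$, which is a union of intervals of $\mathcal P_0$ and is independent of the signs. Define a density $f^{(j)}$ as follows.

- On each $[a,a+1/K_j)\in\mathcal P_j$ that has label $j$ and lies outside $D$, set $f^{(j)}(x)=\eta_j\psi(K_j(x-a))$.
- Elsewhere outside $D$, set $f^{(j)}=0$.
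- Put the remaining mass on $D$, proportionally to a copy of $\psi$ rescaled to $D$.

The process first inserts $n-\sum_{j<m}N_j$ independent padding keys in $D$, with density proportional to that copy of $\psi$. It then runs *epochs* $j=m-1,m-2,\ldots,0$, in this order. Epoch $j$ inserts $N_j$ independent samples from $f^{(j)}$. The query comes last.

Thus fine scales are created early and by many insertions, while coarse scales are created late and by few. The function $\xi_s$ is not used before epoch $\max s$.

### 3.3 Scale-Predicting Trie Index

The index for Theorem 3(a) starts from a directly addressed version of Willard's trie [18]. For each level $e\le H$ and each dyadic interval of length $2^{-e}$, it stores the number of keys in the interval and pointers to the smallest and largest one. Each interval of level $H$ has a balanced search tree. The distinct keys also form a sorted doubly linked list.

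Let $d(q)$ be the largest level $e\le H$ at which the interval containing $q$ has a key, with $d(q)=0$ for the empty set. One access tests whether $d(q)\ge e$. If $d(q)<H$, all keys of that interval lie on one side of $q$. The predecessor is then its largest key or the list neighbor of its smallest key. If $d(q)=H$, we also search the tree of that interval. The main task is therefore to find $d(q)$.

**Windows.** Define checkpoints $0=\ell_0<\cdots<\ell_k=H$ by
$$\ell_{i+1}=\min\{H,\ \ell_i+\lceil\varphi(\ell_i)/2\rceil\}.$$
For $i<k$ put $\Delta_i=\ell_{i+1}-\ell_i$ and
$$d_i(q)=\min\{\Delta_i,\max\{0,d(q)-\ell_i\}\}.$$
This quantity is constant on each interval of level $\ell_{i+1}$.

**Training.** Window $i$ has a table with one entry for each interval $J$ of level $\ell_{i+1}$. Let $I\supseteq J$ be the interval of level $\ell_i$. The entry is a pair $(d^{\rm old},c^{\rm old})$, initially $(0,0)$. *Refreshing* it records the current value of $d_i$ on $J$ and the current number of keys in $I$. After every insertion, we refresh one entry of each table, in cyclic order.

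**Evaluation.** A query $q$ proceeds as follows.

1. Find the largest $i<k$ with $d(q)\ge\ell_i$ by binary search.
2. Read the entry of table $i$ for $q$. Let $c^{\rm new}$ be the current number of keys in $I$ minus $c^{\rm old}$. Predict
$$\hat d_i(q)=\min\big\{\Delta_i,\ \max\{d^{\rm old},\lfloor\log\max(c^{\rm new},1)\rfloor\}\big\}.$$
3. Find $d(q)$ by exponential search [4] over the levels, starting at $\ell_i+\hat d_i(q)$, and return the predecessor.

The table accounts exactly for the old keys. The prediction treats the new keys as if they were uniform in $I$.

## 4 Complexity Proofs and Analysis

### 4.1 Preliminary Results

We first show that, in the hidden-scale process, the predecessor reveals the label. Let $\hat\sigma$ be the index $j<m$ with
$$1/K_{j+1}<\bar q-\mathbf{pred}(q)\le1/K_j,$$
and let $\hat\sigma=0$ if there is none. Put $\Psi(y)=\int_0^y\psi$.

**Lemma 5.** $\displaystyle\mathbb P(\hat\sigma=\sigma(q))\ge(1-|D|)\Big(1-\frac1B-\int_0^1e^{-B\Psi(y)}dy\Big).$

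*Proof.* Condition on the signs, on $D$, and on $q$ lying in an interval $I\in\mathcal P_j$ that has label $j$ and is disjoint from $D$. Only keys of epoch $j$ can fall in $I$. If $q$ has relative position $y$ in $I$, the probability that $I$ has no key to the left of $q$ is
$$(1-\eta_j\Psi(y)/K_j)^{N_j}\le e^{-B\Psi(y)}.$$

If there is such a key, the predecessor lies in $I$, and $\bar q-\mathbf{pred}(q)\le1/K_j$. In that case $\hat\sigma\ne j$ implies that $q\in[\bar X,\bar X+2/K_{j+1})$ for some key $X\in I$, because $2^{-w}\le1/K_{j+1}$. The expected number of keys in $I$ is at most $B$. So this event has probability at most $2BK_j/K_{j+1}\le1/B$. ∎

Next we bound the prediction error of the trie index.

**Lemma 6.** *Suppose the keys are independent with densities in $\mathcal F_{\omega,L}$. At any fixed time, for every fixed $q$ and $i<k$, we have $\mathbb E|d_i(q)-\hat d_i(q)|=O(L)$.*

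*Proof.* Write $\ell=\ell_i$ and $\Delta=\Delta_i$, and let $I$ be the interval of level $\ell$ containing $q$. Call a key *new* if it arrived after the last refresh of the entry for $q$, counting initialization as a refresh. The refresh schedule is deterministic, and there are at most $2^{\ell+\Delta}$ new keys.

Let $Z$ be the largest number of consecutive bits, after the first $\ell$, in which a new key of $I$ agrees with $q$. Set $Z=0$ if $c^{\rm new}=0$. Then $d_i(q)=\min\{\Delta,\max\{d^{\rm old},Z\}\}$, so
$$|d_i(q)-\hat d_i(q)|\le\min\big\{\Delta,\ |Z-\lfloor\log\max(c^{\rm new},1)\rfloor|\big\}.$$

Split the density $f$ of each new key into three parts: its restriction to the complement of $I$, the constant $\inf_If$ on $I$, and a remainder. Generate the key by first choosing a part. The remainder has mass at most $L\omega(2^{-\ell})2^{-\ell}=2L\,2^{-\varphi(\ell)-\ell}$. Since $\varphi(\ell)\ge2\Delta-2$, the probability that some new key uses its remainder is at most $8L\,2^{-\Delta}$. This event contributes at most $8L\Delta2^{-\Delta}\le4L$ to the expected error.

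Otherwise, condition on the chosen parts. If $c^{\rm new}=0$, there is no error. If $c^{\rm new}\ge1$, the new keys in $I$ are independent and uniform in $I$. For every integer $z\ge0$,
$$\mathbb P(Z\ge z)\le c^{\rm new}2^{-z},\qquad\mathbb P(Z<z)=(1-2^{-z})^{c^{\rm new}}\le2^z/c^{\rm new}.$$
Both tails decay geometrically away from $\log c^{\rm new}$, so the conditional expected error is $O(1)$. ∎

### 4.2 Main Probabilistic Bound

For a block $s$, let the *history* $O_s$ consist of the random string of the index, the interval $D$, all operations made before epoch $\max s$ begins, and the functions $\xi_{s'}$ for $s'\supsetneq s$. Besides (1) and the definition of the labels, we use only three facts.

- **(F1)** $\xi_s$ is independent of $O_s$.
- **(F2)** $O_s$ determines the memory at the start of epoch $\max s$. It also determines $O_{s'}$ for all $s'\supseteq s$.
- **(F3)** The query is uniform, and independent of the signs and of everything that precedes it.

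Let $W_j$ be the number of cells written between the start of epoch $j$ and the start of the query.

**Theorem 7.** *Suppose $\mathbb EW_j\le UN_j$ for all $j$. Consider any query algorithm that outputs a label, and let $T$ be its number of probes. For every integer $t\ge0$,*
$$\mathbb P\big(\text{the output is }\sigma(q)\text{ and }T\le t\big)\le\mathbb P\big(\mathrm{Bin}(h,\tfrac12)\le t\big)+\frac2w.$$

*Proof.* We turn the algorithm into a strategy for guessing the $h$ signs on the path of $q$. Each correct guess will let us simulate one more probe. We then show that no guess is much better than a coin toss.

Call the memory at the start of the query the *final memory*. An algorithm can remember its own writes, so we may assume that it only reads the final memory. A *transcript* is a list of answers to its first few probes. The random string, the query and a transcript determine either the next address or the output. In the latter case the transcript is *finished*. On transcripts that cannot occur, define the behavior arbitrarily.

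**Step 1: the simulation.** From the root downward, we define a bit string $P_s$ and a transcript $\tau_s(x)$ for every block $s$ and every $x\in[0,1)$. We maintain that the *view* $V_s=(O_s,P_s)$ determines the entire function $\tau_s$. At the root, the string and all transcripts are empty.

Let $|s|\ge2$. Call a cell *heavy for $s$* if the set of $x$ for which it is the next address after $\tau_s(x)$ has measure at least $B/K(s^+)$. Call it *light* otherwise. There are at most $K(s^+)/B$ heavy cells, and $V_s$ determines their addresses.

Set $P_{s^-}=P_s$. To form $P_{s^+}$, append to $P_s$ the final contents of the heavy cells in order of address, padded to exactly $wK(s^+)/B$ bits. For each $x$, define a guess $\gamma_s(x)$ and the two new transcripts as follows.

- *The next cell is heavy.* Guess $+$. Form $\tau_{s^+}(x)$ by appending the final content of that cell to $\tau_s(x)$. Set $\tau_{s^-}(x)=\tau_s(x)$.
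- *The next cell is light.* Guess $-$. Form $\tau_{s^-}(x)$ by appending the content that the cell had at the start of epoch $\max s^-$. Set $\tau_{s^+}(x)=\tau_s(x)$.
- *The transcript is finished.* Guess $+$ if its output lies in $s^+$, and $-$ otherwise. Both children keep the transcript.

By (F2), the view of each child determines $V_s$ and the transcripts of that child, as required.

The string $P_s$ has one piece for each block $s'$ with $s\subseteq(s')^+$, and such a block satisfies $K((s')^+)\le K(s)$. Hence $P_s$ has a fixed length, with
$$|P_s|\le hwK(s)/B.\tag{2}$$

Let $s_0\supset s_1\supset\cdots\supset s_h=\{\sigma(q)\}$ be the path of $q$. For $1\le i\le h$, let $Y_i=1$ if $\gamma_{s_{i-1}}(q)=\xi_{s_{i-1}}(q)$, and let $Y_i=0$ otherwise. An unfinished transcript of $q$ grows at step $i$ exactly when $Y_i=1$.

**Step 2: the simulation is rarely wrong.** Call the simulation *faithful* if every $\tau_{s_i}(q)$ is a prefix of the true transcript. A wrong answer can be appended at a block $s$ only for a light cell written after the start of epoch $j=\max s^-$. Here $K(s^+)=K_{j+1}$. For every outcome of the process, the set of $x$ whose next cell is of this kind has measure at most $W_jB/K_{j+1}$. By (F3) and (1), the query lies in this set with probability at most
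$$UN_jB/K_{j+1}=U/B.$$
There are fewer than $m$ blocks with $|s|\ge2$. So the simulation is faithful except with probability $mU/B\le1/w$.

**Step 3: the guesses are nearly fair.** Fix a block $s$ with $|s|\ge2$. Write $\xi_{s,1},\ldots,\xi_{s,K(s)}$ for its independent signs, and let $\pi_a=\mathbb P(\xi_{s,a}=+\mid V_s)$. Denote mutual information in bits by $\mathrm I$. Pinsker's inequality, independence of the signs, (F1) and (2) give, in this order,
$$\sum_a\mathbb E(\pi_a-\tfrac12)^2\le\sum_a\mathrm I(\xi_{s,a};V_s)\le\mathrm I(\xi_s;V_s)=\mathrm I(\xi_s;P_s\mid O_s)\le\frac{hwK(s)}B.$$
By (F3), the query selects a uniform and independent index $a$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\beta_s\le\sqrt{hw/B},\qquad\text{where }\beta_s=\big|\mathbb P(\xi_s(q)=+\mid V_s,q)-\tfrac12\big|.\tag{3}$$

Suppose $s$ has depth $i-1$. The pair $(V_s,q)$ determines whether $s_{i-1}=s$. When this holds, it also determines $Y_{<i}=(Y_1,\ldots,Y_{i-1})$ and $\gamma_s(q)$. Thus, for each $y\in\{0,1\}^{i-1}$,
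$$\Big|\mathbb E\big[(Y_i-\tfrac12)\mathbf 1_{Y_{<i}=y}\big]\Big|\le\sum_{s\text{ of depth }i-1}\mathbb E\big[\beta_s\mathbf 1_{s_{i-1}=s,\ Y_{<i}=y}\big].$$

Replacing the bits of $Y=(Y_1,\ldots,Y_h)$ by fair bits one at a time, from the last to the first, shows that the total variation distance of $Y$ from uniform is at most
$$\sum_{i=1}^h\mathbb E\big|\mathbb P(Y_i=1\mid Y_{<i})-\tfrac12\big|.$$
By the preceding inequality and (3), this is at most $\sum_s\mathbb E\beta_s\le m\sqrt{hw/B}\le1/w$.

**Step 4: counting.** Suppose the simulation is faithful, the true output is $\sigma(q)$, and $T\le t$. After $t$ correct guesses the transcript is finished and has output $\sigma(q)$. Every later guess is then correct. So no zero of $Y$ is preceded by $t$ or more ones.

A string with this property either has fewer than $t$ ones or is determined by the positions of its first $t$ ones. There are therefore at most $\sum_{i\le t}\binom hi$ such strings. Their uniform probability is at most $\mathbb P(\mathrm{Bin}(h,\frac12)\le t)$. Adding the errors from Steps 2 and 3 proves the theorem. ∎

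Now apply Theorem 7 to the algorithm that finds the predecessor and outputs $\hat\sigma$. With $p=\mathbb P(\hat\sigma=\sigma(q))$, it gives
$$\mathbb P(T>t)\ge p-\tfrac2w-\mathbb P(\mathrm{Bin}(h,\tfrac12)\le t).$$
Summing over $0\le t<h$ yields
$$\mathbb ET\ge\tfrac h2-h\big(1-p+\tfrac2w\big).\tag{4}$$
Taking instead $t=\lfloor h/4\rfloor$ and using Hoeffding's inequality yields
$$\mathbb ET\ge\tfrac h4\big(p-\tfrac2w-e^{-h/8}\big).\tag{5}$$

### 4.3 Proof of Asymptotic Complexity

An index with insertion time $u$ satisfies the hypothesis of Theorem 7, because
$$\mathbb EW_j\le u\sum_{i\le j}N_i\le2uN_j\le UN_j.$$

*Proof of the lower bound in Theorem 1.* Take $\psi\equiv1$ and $\eta_j=1$, and let $D$ be a uniformly random interval of $\mathcal P_0$. Then $K_j=B^{3j+1}$ and $\log B=O(\log(uw))$. If $n<K_2$, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise $h\ge1$, and the maximality of $m$ gives $n<B^{6m+1}$. Hence $h\ge\Lambda-O(1)$.

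We check that every key is uniform. This is clear for the padding keys. Given $D$, the expected mass of $f^{(j)}$ outside $D$ is $(1-|D|)/m$. Each $x$ lies in $D$ with probability $|D|$, so
$$\mathbb Ef^{(j)}(x)=\frac{1-|D|}m+|D|\cdot\frac{1-(1-|D|)/m}{|D|}=1.$$

Lemma 5 gives $p\ge1-3/B$. Since $h\le w\le B$, inequality (4) gives $\overline T_n\ge h/2-5$. ∎

#### 4.3.1 Deletions and amortization

An amortized index may do a large amount of work just before one query. We use deletions to repeat the short epochs so often that it cannot do this before most queries.

*Proof of Theorem 2.* Use the parameters of the previous proof, again assuming $n\ge K_2$, and omit the padding. Draw $D$ once and call $\mathrm{Run}(m-1)$, where $\mathrm{Run}(j)$ does the following.

1. Draw fresh functions $\xi_s$ for all blocks with $|s|\ge2$ and $\max s=j$.
2. Insert $N_j$ samples from $f^{(j)}$, defined by the signs of this call and of the calls enclosing it.
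3. If $j>0$, call $\mathrm{Run}(j-1)$ exactly $N_j/N_{j-1}$ times. If $j=0$, ask $mN_0$ independent uniform queries.
4. Delete the keys inserted in step 2.

Put $N=N_{m-1}$. There are $N/N_j$ calls of level $j$. The sequence therefore has $mN$ operations of each type, and it never stores more than $n$ keys. Each inserted key is uniform by the calculation above.

Choose one of the queries uniformly at random. Regard its enclosing call of level $j$ as epoch $j$, and add its position in the sequence to every history $O_s$. The signs of the enclosing calls and the stored keys are distributed as in Section 3.2, so Lemma 5 applies. Fact (F1) holds because the signs in step 1 are fresh. Facts (F2) and (F3) hold as before.

The calls of level $j$ are disjoint in time, and each is equally likely to enclose the chosen query. The expected total number of writes is at most $3mNu$. Therefore
$$\mathbb EW_j\le\frac{3mNu}{N/N_j}=3muN_j\le UN_j.$$
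Inequality (4) shows that the chosen query has expected cost at least $\frac12\Lambda-O(1)$. ∎

#### 4.3.2 Drifting densities

Write $\kappa=\kappa_\omega(n)$.

*Proof of Theorem 3(a).* The trie and the tables use $O(2^H)=O(n)$ words. An insertion updates the trie, the list and one tree in $O(\log n)$ time. Refreshing an entry of table $i$ takes $O(\Delta_i)$ time, and $\sum_i\Delta_i=H$. The logarithm in the prediction is read from a table of size $n$.

Every window except possibly the last has $\Delta_i\ge\varphi(\ell_i)/2$. Its levels contribute at least $\Delta_i/(\varphi(\ell_i)+\Delta_i)\ge\frac13$ to $\kappa$. Hence $k\le3\kappa+1$, and the binary search takes $O(\log\kappa)$ time.

The selected window depends on the keys, so we bound its prediction error by the sum of the errors of all windows. By Jensen's inequality and Lemma 6, the exponential search takes expected time
$$O\Big(\log\Big(2+\sum_{i<k}\mathbb E|d_i(q)-\hat d_i(q)|\Big)\Big)=O(\log(L\kappa)).$$
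Finally, the interval of level $H$ containing $q$ holds at most $2(1+L)$ keys in expectation, so searching its tree takes constant expected time. ∎

*Proof of Theorem 3(b).* Take $u=\log^cn$, $D=[\frac12,1)$ and $\psi(y)=2\min(y,1-y)$. Let $\eta_j$ be the largest power of two not exceeding $\omega(1/K_j)$.

We first check that all densities used belong to $\mathcal F_{\omega,16}$. Let $f$ be one of them, and let $r=|x-y|>0$.

- On $D$, the density is a tent of slope at most 16, and $r\le\omega(r)$.
- On $[0,\frac12]$, the padding density is zero. For epoch $j$, the two monotonicity properties of $\omega$ give
$$|f(x)-f(y)|\le\omega(1/K_j)\min\{1,2K_jr\}\le2\omega(r).$$
- If $x<\frac12<y$, then $f(\frac12)=0$ gives $|f(x)-f(y)|\le\max\{f(x),f(y)\}\le16\,\omega(r)$.

Next we count the scales. Put $b=\log B=\Theta(\log\log n)$ and $e_j=\log K_j$. By (1),
$$e_0=b,\qquad e_{j+1}\le e_j+3b+\varphi(e_j).$$
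Let $M$ be the largest integer with $K_M\le n$, so that $e_{M+1}>H$ and $m>M/2$. Split the sum defining $\kappa$ at the points $e_j$. Since $\varphi$ is nondecreasing and at least 1,
$$\kappa\le b+\sum_{j=0}^M\frac{e_{j+1}-e_j}{\varphi(e_j)}\le b+(M+1)(3b+1).$$
Also, $\varphi(e)\le e+1$ implies $e_{j+1}\le6e_j$. Thus $M+1\ge\log_6(H/b)=\Omega(b)$. The two estimates give $\kappa=O(M^2)$, and so $h\ge\frac12\log\kappa-O(1)$.

As $n$ grows, $B$, $w$ and $h$ tend to infinity. Lemma 5 gives $p\ge\frac12-o(1)$, and (5) gives $\mathbb ET=\Omega(\log\kappa)$. This is an average over the signs, so it holds for some fixed choice of signs. For that choice the keys are independent, with densities in $\mathcal F_{\omega,16}\subseteq\mathcal F_{\omega,L}$. ∎

*Proof of Corollary 4.* For $\omega(r)=r^\alpha$ we have $\varphi(e)=1+\alpha e$, so $\kappa=\Theta(\log\log n)$.

Densities with $\nu$ bounded derivatives are Lipschitz, which gives the upper bound. For the lower bound, repeat the previous proof with $\eta_j=K_j^{-\nu}$ and $\psi(y)=\exp(-1/(y(1-y)))$, extended by zero at the endpoints. All densities are then smooth, and their first $\nu$ derivatives are bounded in terms of $\nu$ alone. Now $e_{j+1}=(\nu+1)e_j+3b\le(\nu+4)e_j$. Hence $m=\Omega(\log\log n)$, and (5) gives $\Omega(\log\log\log n)$. ∎

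## 5 Analysis and Benchmarking

### 5.1 When Constant Time Remains Possible

The lower bound of Theorem 1 uses a time bound for each insertion, and it uses dependent keys. Neither feature can be dropped.

**Proposition 8.** *Let the query have density $g$ and be independent of the keys. Expected query time $O(1+\log\rho_g)$ is possible in each of the following cases.*

*(a) The keys are arbitrary, there are no deletions, and $n$ insertions may take $O(n\log n)$ total time.*

*(b) The index holds $n$ pairwise independent keys of density $g$, and each update may take $O(\log n)$ time.*

The proof uses standard techniques and is given in Appendix B.

Part (a) and Theorem 1 separate amortized from worst-case cost. Occasional large repairs suffice for constant expected query time, but for polylogarithmic $w$ they cannot be spread over the insertions so that each costs $n^{o(1)}$. Bursts of rebuilding have been measured in practical learned indexes [13], although we do not claim that those workloads resemble our construction.

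Table 1 collects the bounds.

| Keys | Updates | Update guarantee | Optimal expected query time |
|---|---|---|---|
| Uniform marginals | None | None | $\Theta(1)$ [6] |
| Uniform marginals | Insertions | Amortized | $\Theta(1)$ |
| Uniform marginals | Insertions | Per operation | $\Theta(\log\log n)$ |
| Uniform marginals | Insertions and deletions | Amortized | $\Theta(\log\log n)$ |
| Uniform, pairwise independent | Insertions | Per operation | $\Theta(1)$ |
| Independent, drifting in $\mathcal F_{\omega,16}$ | Insertions | Per operation | $\Theta(\log\kappa_\omega(n))$ |
| Independent, drifting, 16-Lipschitz | Insertions | Per operation | $\Theta(\log\log\log n)$ |

**Table 1.** Bounds for independent uniform queries, with polylogarithmic word size and update time. Upper bounds use linear space, and lower bounds allow any space.

### 5.2 Comparison with Existing Results

**Lower bounds for learned indexes.** Croquevielle, Sokolovskii and Heinis [5] prove bounds of the form $\Omega(\log(n/K))$ for static indexes made of $K$ local models followed by a prescribed search. These become trivial at linear space. Alpay and Sarioglu [1] note that a dynamic learned index supporting exact ranks inherits the prefix-counting lower bound. That reduction does not apply to predecessor queries.

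**Upper bounds for random keys.** Constant expected time for bucketing with square-integrable densities is classical [7]. Belazzougui, Kaporis and Spirakis [3] obtain constant time with high probability for dynamic predecessor search on samples from a fixed smooth distribution.

Zeighami and Shahabi [19] study independent insertions under a total variation shift $\delta$. For densities bounded above and away from zero, they obtain $O(\log\log n+\log(\delta n))$ expected time with amortized insertions. Their lower bound concerns the error of a single model that is not retrained. Theorem 3 addresses a different regime, in which every insertion must be fast and densities may vanish. Our hard densities do vanish, and we claim no lower bound for densities bounded away from zero.

**Predecessor search.** For worst-case queries, tight bounds are due to Pătraşcu and Thorup [14, 15, 16], following [2, 12, 17]. The order $\log\log n$ is therefore known when the query may depend on the keys. Theorems 1 and 2 obtain it for a query that is uniform and independent of the keys, where every individual key set has a static constant-time index.

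**Origins of the techniques.** Epochs of geometrically decreasing size come from the chronogram method of Fredman and Saks [9]. Publishing frequently read cells in order to eliminate a probe comes from Pătraşcu and Thorup [14]. The estimate (3) is the usual information argument in round elimination [17]. The new elements are the hidden-scale process and the simulation of a probe from either published cells or old memory, according to one hidden sign. The trie index combines binary search over levels [18] with the prediction and correction scheme of [6, 11]. Its new element is the predictor for the level.

## 6 Conclusions

Under the probabilistic assumptions of [6], constant expected query time cannot be combined with polylogarithmic time per insertion when words have polylogarithmic size. We determined the trade-off up to constant factors for insertion times of at least $\log n$, and extended it to amortized updates with deletions. For insertions of independent keys under drift, the optimal query time is governed by a single sum involving the modulus of continuity.

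Three questions remain open. The first is the leading constant in Theorem 1, where our bound gives $\frac12$. The second is the trade-off for insertion times below $\log n$. The third is whether the bound of Theorem 3(a) can be kept under deletions, since our predictor uses the fact that old keys remain present.

## Appendix A: Proof of the Upper Bound in Theorem 1

Cut $[0,1)$ into $K=2^H$ equal buckets, as in the ESPC index. Keep each bucket in a balanced search tree with a pointer to its maximum. A *directory* stores the set of nonempty buckets. A query first searches its own bucket. If it finds no predecessor there, it asks the directory for the previous nonempty bucket and returns that bucket's maximum.

The directory is a van Emde Boas tree [8] on a universe of size $K$. We use the standard form in which each node keeps its minimum outside its substructures. It occupies $O(K)$ words, and each operation follows a single path of nontrivial recursive calls.

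Stop the recursion when the universe has size at most $\max(u,w)$. The depth is then $O(\Lambda)$. If $w\ge u$, a terminal node is a one-word bitmap, searched in constant time by finding a most significant bit [10]. Otherwise it is a table of all answers, updated in $O(u)$ time. Thus a directory query takes $O(\Lambda)$ time, and a complete update takes $O(u+\log n)=O(u)$ time.

It remains to bound the search within a bucket. Condition on the keys. Let bucket $a$ contain $n_a$ keys and have query probability $g_a$. As in [6], the Cauchy–Schwarz inequality gives $\sum_ag_a^2\le\rho_g/K$. A second application gives
$$\sum_ag_a\sqrt{n_a}\le\sqrt{\rho_gn/K}\le\sqrt{2\rho_g}.$$
Since $\log(1+n_a)\le2\log(1+\sqrt{n_a})$, Jensen's inequality bounds the expected search time by $O(1+\log\rho_g)$. ∎

## Appendix B: Proof of Proposition 8

Use the buckets of Appendix A. In both cases it suffices to find the previous nonempty bucket, when needed, in constant expected time.

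*(a)* Partition the buckets into runs, starting a run at the first bucket and at every nonempty bucket. Each bucket points to a record holding the endpoints of its run. The record of the bucket just before the query's bucket gives the answer in constant time.

When a bucket becomes nonempty, split its run and redirect the pointers of the smaller part to a new record. Each time a pointer is redirected, its run shrinks by at least half. The total work is $O(K\log K)=O(n\log n)$.

*(b)* Use the directory of Appendix A with $u=\log n$. In addition, divide the buckets into $G=\Theta(n/\log n)$ groups of at most $\lceil\log n\rceil$ consecutive buckets, each with a one-word bitmap of its nonempty buckets. The directory is needed only if the query's group has no key to the left of the query.

Suppose the part of the group to the left of $q$ has $g$-mass $y$. By pairwise independence, its number of keys has mean $ny$ and variance at most $ny$. By Cantelli's inequality, it is empty with probability at most $1/(1+ny)$. If the groups have masses $p_1,\ldots,p_G$, the directory is therefore used with probability at most
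$$\sum_{a=1}^G\int_0^{p_a}\frac{dy}{1+ny}=\frac1n\sum_{a=1}^G\ln(1+np_a)\le\frac Gn\ln\Big(1+\frac nG\Big)=O\Big(\frac{\log\log n}{\log n}\Big).$$
Each use costs $O(\log\log n)$, so the expected contribution is $O(1)$. ∎
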